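# Fan-in and the iteration complexity of stable gradient descent in deep regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent analysis of three-layer logistic networks asserts that $O(\log(1/\epsilon))$ gradient steps learn a Lipschitz function of $d$ variables to accuracy $\epsilon$. Each second-layer neuron of that network has $d$ private inputs. We determine the worst-case number of steps for every fan-in $r$, up to logarithmic factors, for stable runs that start from nearly zero output and designs with density bounded above and below. It is $\epsilon^{-\gamma}$, where $\gamma=(d-r)_+$ for $r\le2$ and $\gamma=(d+1-r)_+$ for $r\ge3$. Thus, for $d\ge3$, fan-in $d$ needs about $1/\epsilon$ steps, while one more input allows $O(\log(1/\epsilon))$. The lower bound uses noiseless labels. It holds at every width and sample size, with no bound on the weights and no linearization. The upper bound allows noise and uses a designed initialization of sufficiently large width. For $r\ge3$ its sample size is minimax up to logarithmic factors.

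## 1 Introduction

A guarantee for a trained network should account for gradient steps as well as samples. The manuscript *Estimation error of gradient descent in deep regressions*, cited below as [EGD], makes a strong assertion about steps. Its Theorem 5 states that logarithmically many suffice for Lipschitz targets. The proof in effect takes the contraction factor of one step to be at most $1/2$, which its hypotheses do not ensure. Also, its approximating network uses $2d$ first-layer neurons for each second-layer neuron, whereas the trained network has $d$. We show that the number of steps depends on exactly this count.

Good statistical rates for gradient descent are known in several settings. Kuzborskij & Szepesvári (2022) treat Lipschitz targets and shallow ReLU networks. Kohler (2025) obtains nearly minimax rates for parallel logistic networks, using large blocks and polynomially many steps. Zhou et al. (2026) obtain optimal rates under kernel source conditions. These results do not determine how few steps an architecture permits.

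Slow training is often explained through the tangent kernel at a standard random initialization (Panigrahi et al., 2020; Cao et al., 2021). Such arguments leave open whether another initialization, or movement of the features, could do better. The closest lower bounds we know that hold at all widths are due to Wojtowytsch & E (2020) and Na & Yang (2025). The former show that mean-field gradient flow with one hidden layer cannot reduce the risk faster than about $t^{-4/(d-2)}$ on a suitable Lipschitz target. A second hidden layer changes the problem, because it permits localized functions (Chui et al., 1994). We determine how much localization a given fan-in provides to gradient descent.

### 1.1 The regression problem and main result

Let $Q=[-1,1]^d$, and let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)$, where $Y=f^*(X)+\xi$ and $X\sim\nu$. With $\sigma(u)=1/(1+e^{-u})$, the network of width $m$ and *fan-in* $r$ is

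$$
f_W(x)=\frac1{\sqrt m}\sum_{l=1}^m a_l\phi_{\theta_l}(x),\qquad
\phi_\theta(x)=\sigma\Big(b_0+\sum_{j=1}^r v_j\sigma(\langle w_j,x\rangle+b_j)\Big).
\tag{1}
$$

Here $\theta$ collects the $b_j,v_j,w_j$, each pair $(a_l,\theta_l)$ is a *block*, and $W$ collects all blocks. The network of [EGD] is the case $r=d$. All parameters are trained by

$$
W_{s+1}=W_s-\eta_s\nabla L_n(W_s),\qquad L_n(W)=\frac1n\sum_{i=1}^n(f_W(X_i)-Y_i)^2 .
\tag{2}
$$

Define

$$
\gamma=\begin{cases}(d-r)_+,&r\le2,\\ (d+1-r)_+,&r\ge3,\end{cases}
\qquad \rho=d-\gamma .
$$

**Theorem 1.** *(Informal) Suppose that the design density is bounded above and below. Consider stable runs of (2) whose initial output has size at most $\epsilon$. With the best choice of width, initialization, step sizes and sample size, the number of steps needed to reach $L^2$ error $\epsilon$ is $\epsilon^{-\gamma}$ up to logarithmic factors, in the worst case over Lipschitz targets and noise of bounded variance.*

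Stability is defined in Section 2. The formal statements are Theorems 5 and 6.

### 1.2 Contribution

For $d\ge3$, the exponents are as follows.

| fan-in $r$ | $1$ | $2$ | $3\le r\le d$ | $r\ge d+1$ |
|---|---|---|---|---|
| $\gamma$ | $d-1$ | $d-2$ | $d+1-r$ | $0$ |

Among the runs in Theorem 1, the architecture of [EGD] therefore admits logarithmically many steps exactly when $d\le2$. For $d\ge3$ it reaches the minimax squared error $n^{-2/(d+2)}$ in $n^{1/(d+2)}$ steps and no fewer, both up to logarithmic factors. Attaining that rate is one of the questions raised in [EGD].

The main ingredient is a single function that is nearly orthogonal to the gradient of the network at *every* weight vector. Counting linear forms gives only the exponent $d-r$, which says nothing when $r=d$. The additional unit comes from an estimate on the level surfaces of three logistic neurons. That estimate is false for two neurons: their gradient can concentrate at a point of the plane, although two half-planes enclose no bounded region. This is why fan-ins two and three have the same exponent.

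### 1.3 Organization

Section 2 gives the notation and assumptions. Section 3 states the intermediate results and derives the main theorems. Section 4 discusses what remains open. The remaining proofs are in the supplementary material.

## 2 Notations and assumptions

### 2.1 Notations

We write $|\cdot|$ for Euclidean norms, $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm and $\|\cdot\|_n$ for its empirical version. Positive constants $c,C$ depend only on $d,r$ and the constants $C_\xi,B_\nu$ below. The relation $a\asymp b$ means $cb\le a\le Cb$. Let $\mathcal F$ be the set of $1$-Lipschitz functions $Q\to[-1,1]$.

The top eigenvalue of the population tangent kernel is

$$
\Lambda(W)=\sup_{|u|=1}\|\langle\nabla_Wf_W,u\rangle\|_\nu^2 ,
$$

and $\Lambda_n(W)$ is defined likewise with $\|\cdot\|_n$. We write $\hat f_t$ for the truncation of $f_{W_t}$ to $[-B_{tr},B_{tr}]$, where $B_{tr}\ge1$.

### 2.2 Assumptions

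**Assumption 1.** *$f^*\in\mathcal F$, $\mathbb E[\xi\mid X]=0$ and $\mathbb E\xi^2\le C_\xi^2$.*

**Assumption 2.** *$\nu$ has a density $f_\nu$ on $Q$ with $B_\nu^{-1}\le f_\nu\le B_\nu$.*

Both assumptions hold throughout. The second is stronger than the design assumption of [EGD]. Our lower bound therefore lies within its model, while our upper bound covers a subclass of its designs.

**Definition 1.** *Let $B\ge1$. A run $W_0,\dots,W_t$ of (2) with positive step sizes is $B$-stable if, for all $s<t$,*

$$
L_n(W_{s+1})\le L_n(W_s)-\frac{\eta_s}{B}|\nabla L_n(W_s)|^2,
\qquad
\eta_s\max_{W\in[W_s,W_{s+1}]}\Lambda(W)\le B .
$$

**Remark 1.** Suppose that, along the path, $L$ bounds both the Lipschitz constant of $\nabla L_n$ and $\sup_x|\nabla_Wf_W(x)|^2$. The bound in Lemma E.3 of [EGD] is of this kind. Then $\eta_s\le1/L$ gives a $2$-stable run. Definition 1 also allows much larger steps, and they may depend on the data.

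## 3 Path length, proof sketch and main results

### 3.1 Path length

We measure a run by

$$
\mathrm{len}_t=\sum_{s<t}\ \max_{W\in[W_s,W_{s+1}]}\Lambda(W)^{1/2}\,|W_{s+1}-W_s| .
$$

**Proposition 1.** *Every $B$-stable run satisfies $\|f_{W_t}-f_{W_0}\|_\nu\le\mathrm{len}_t\le B\sqrt{tL_n(W_0)}$.*

This is a scale-free form of the energy argument used by Wojtowytsch & E (2020).

### 3.2 Proof sketch

For the lower bound we find a direction in which the network moves very little per unit of length.

**Theorem 2.** *Let $\gamma\ge1$ and let $k\ge2$ be an integer. There is a $Ck$-Lipschitz function $h:Q\to[-1,1]$ with $\int_Qh^2\ge c$ such that, for every $m$ and every $W$,*

$$
\Big|\nabla_W\int_Qhf_W\,dx\Big|\le C\kappa\,\Lambda(W)^{1/2},\qquad \kappa=k^{-\gamma/2}\log^{3/2}k .
$$

The function $h$ is a smoothed random checkerboard. The gradient of a block spreads over at least $\gamma$ dimensions, so it gains square-root cancellation against $h$. Its bias components have constant sign, so they gain none against the constant function.

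For the upper bound we choose blocks whose gradients concentrate near $\gamma$-dimensional planes. A *tangent kernel* is a kernel of the form

$$
K(x,x')=\frac Z{m_0}\sum_{l=1}^{m_0}\big\langle\nabla_{(a_l,\theta_l)}[a_l\phi_{\theta_l}(x)],\nabla_{(a_l,\theta_l)}[a_l\phi_{\theta_l}(x')]\big\rangle,\qquad Z>0 .
\tag{3}
$$

Let $T$ be its integral operator on $L^2(\nu)$.

**Theorem 3.** *For every integer $k\ge2$ there is a tangent kernel with $\|T\|\le1/4$ and $\sup_{f\in\mathcal F}\|(I-T)^tf\|_\nu\le C\epsilon_k$, where*

$$
(t,\epsilon_k)=\begin{cases}(k^\gamma,\ k^{-1}),&\gamma\ge2,\\ (k,\ k^{-1}\log k),&\gamma=1,\\ (\lceil C\log k\rceil,\ k^{-1}),&\gamma=0.\end{cases}
$$

*If $r\ge3$, then also $\sup_xK(x,x)\le Ck^\rho$.*

The last ingredient passes from this operator to a finite network trained on noisy data.

**Theorem 4.** *Let a tangent kernel satisfy $\|T\|\le1/4$ and $\sup_xK(x,x)\le D$, where $D\ge1$. Fix $t\ge1$ and $\epsilon'>0$. There are $m$, a constant step size, and $W_0$ with $f_{W_0}=0$, such that the following holds under Assumption 1 for every $n\ge CDt\log(2Dt)$. With probability at least $0.9$, the first $t$ steps are $2$-stable and*

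$$
\|f_{W_t}-f^*\|_\nu\le\|(I-T)^tf^*\|_\nu+C\sqrt{Dt/n}+\epsilon' .
$$

### 3.3 Main results

**Theorem 5 (lower bound).** *Let $\gamma\ge1$ and $0<\epsilon\le c$. There is $h_\epsilon\in\frac14\mathcal F$ with the following property. Take any $f_0\in\frac12\mathcal F$, put $f^*=f_0+h_\epsilon$, and let $Y_i=f^*(X_i)$. Let $m$, $n$ and the design points be arbitrary, and suppose that*

$$
\|f_{W_0}-f_0\|_\nu\le\epsilon,\qquad\|f_{W_0}-f_0\|_n\le\epsilon .
\tag{4}
$$

*Then every $B$-stable run with $\|f_{W_t}-f^*\|_\nu\le\epsilon$ has*

$$
t\ge\frac{c\,\epsilon^{-\gamma}}{B^2\log^3(1/\epsilon)} .
\tag{5}
$$

*If $\gamma\le2$, and in particular if $r=d\ge3$, then (5) also follows from $\|\hat f_t-f^*\|_\nu\le\epsilon$.*

*Proof.* Take $h$ from Theorem 2 with $k=\lfloor c_2/\epsilon\rfloor$, and put $h_\epsilon=c_1h/k$. Choose $c_1$ so that $h_\epsilon\in\frac14\mathcal F$, and then $c_2$ so that $\int hh_\epsilon\ge4B_\nu\epsilon$. Since $|h_\epsilon|\le C\epsilon$, we have $L_n(W_0)\le C\epsilon^2$.

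Every $g$ satisfies $|\int hg|\le B_\nu\|g\|_{L^1(\nu)}$. By Theorem 2 and Proposition 1,

$$
2B_\nu\epsilon\le\int_Qh\,(f_{W_t}-f_{W_0})\le C\kappa\,\mathrm{len}_t\le C\kappa B\sqrt t\,\epsilon .
$$

This gives (5).

Now suppose instead that $\|\hat f_t-f^*\|_\nu\le\epsilon$. Since $|f^*|\le3/4$, truncation is active on a set of $\nu$-measure at most $16\epsilon^2$. On that set, $|f_{W_t}-\hat f_t|\le|f_{W_t}-f_0|$. Cauchy–Schwarz gives

$$
\|f_{W_t}-\hat f_t\|_{L^1(\nu)}\le4\epsilon(\epsilon+\mathrm{len}_t).
$$

The previous argument now yields $\epsilon\le C(\kappa+\epsilon)\,\mathrm{len}_t$. For $\gamma\le2$ we have $\epsilon\le C\kappa$, so (5) follows again. $\square$

**Remark 2.** The Gaussian initialization of [EGD] has $\mathbb Ef_{W_0}(x)^2\le\sigma_3^2$, where $\sigma_3^2$ is the variance of the output weights. If $\sigma_3\le\epsilon/10$, then (4) holds with $f_0=0$ with probability at least $0.98$, whatever the width and the other two variances.

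For the linearized dynamics, neither (4) nor the absence of noise is needed.

**Proposition 2.** *Let $\gamma,\epsilon,h_\epsilon$ be as in Theorem 5. Fix any $m$, $W_0$, design points and noise values. Run gradient descent on the model $f_{W_0}+\langle\nabla_Wf_{W_0},W-W_0\rangle$, with a constant step satisfying $\eta\Lambda_n(W_0)\le1$ and $\eta\Lambda(W_0)\le B$. If the error after $t$ steps is at most $\epsilon$ for both targets $\pm h_\epsilon$, then (5) holds.*

*Proof.* The difference $\Delta$ of the two parameter vectors is the linear iteration started at zero with labels $2h_\epsilon(X_i)$. On a singular value $s$ of the empirical Jacobian, it acts by the factor $(1-(1-2\eta s^2)^t)/s$. The numerator lies between $0$ and $\min\{2,2t\eta s^2\}$, so the squared factor is at most $4\eta t$. Hence $|\Delta|\le C\sqrt{\eta t}\,\epsilon$. By Theorem 2,

$$
6B_\nu\epsilon\le\int_Q h\,\langle\nabla_Wf_{W_0},\Delta\rangle\le C\kappa\sqrt{Bt}\,\epsilon.\qquad\square
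$$

**Theorem 6 (upper bound).** *For all $d,r\ge1$ and $0<\epsilon\le1/2$ there are $m$, $n_0$, a constant step size, an initialization with $f_{W_0}=0$, and*

$$
t\le C\epsilon^{-\gamma}\log(1/\epsilon),
$$

*none depending on $f^*$ or the data, with the following property. For every $n\ge n_0$, with probability at least $0.9$, the run is $2$-stable and*

$$
\|\hat f_t-f^*\|_\nu\le\|f_{W_t}-f^*\|_\nu\le\epsilon .
$$

*If $r\ge3$, one can take $n_0=C\epsilon^{-d-2}\log^d(1/\epsilon)$. If $\gamma\ge2$, the logarithms can be omitted.*

*Proof.* Apply Theorem 3 with $k=\lceil C/\epsilon\rceil$, or with $k=\lceil C\epsilon^{-1}\log(1/\epsilon)\rceil$ when $\gamma=1$. Then apply Theorem 4 with $\epsilon'=\epsilon/3$. For $r\ge3$ we have $Dt\le Ck^d$ if $\gamma\ge1$, and $Dt\le Ck^d\log k$ if $\gamma=0$. So $n\ge CDt/\epsilon^2$ suffices. $\square$

Under Gaussian noise, every estimator needs $n\ge c\epsilon^{-d-2}$ (Stone, 1982).

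## 4 Conclusion and future work

For stable runs from nearly zero output, fan-in determines the exponent of the number of steps. When $d\ge3$, the network of [EGD] is exactly one input short of admitting logarithmically many. Several questions remain.

First, Theorem 5 uses a small initial loss. We do not know whether a nonlinear run can exploit a large initial loss to learn faster. Proposition 2 excludes this only for linearized dynamics.

Second, Theorem 6 uses a designed initialization. We have not quantified its width, or its sample size when $r\le2$.

Third, the lower bound uses that each first-layer neuron feeds one second-layer neuron. With shared neurons the bias gradients can change sign, and our argument does not apply.

# Supplementary material

## A Preliminaries

A family of sets or functions with finitely many real parameters is *tame* if it is definable in $(\mathbb R,+,\cdot,<,\exp)$. Tameness is preserved by arithmetic, exponentials, logarithms, differentiation, composition and restriction by inequalities. Constants in statements about tame functions depend on the family, but not on its parameters. We use only finitely many families, determined by $d$ and $r$.

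**Lemma A.1** (Wilkie, 1996; van den Dries, 1998, Chapter 3). *Each member of a tame family of subsets of $\mathbb R$ is a union of at most $C$ points and intervals.*

Each coordinate of a tame $C^1$ curve is therefore monotone on each of at most $C$ intervals. Consequently,

$$
\text{a tame $C^1$ curve has length at most $Ca$ inside any ball of radius $a$.}
\tag{A.1}
$$

**Lemma A.2** (Laskowski, 1992; Haussler, 1992). *A uniformly bounded tame family of functions on $(0,1)$ has finite pseudo-dimension. Its $L^1$ covering number at scale $\varepsilon<1$ is at most $(C/\varepsilon)^C$.*

**Lemma A.3** (Tropp, 2015, Theorem 7.3.1). *Let $y_1,\dots,y_n$ be i.i.d. vectors with $|y_i|^2\le U$, where $U\ge1$, and with $S=\mathbb Ey_iy_i^\top\preceq I$. If $n\ge CU\log(2U)$, then $\|n^{-1}\sum_i y_iy_i^\top-S\|\le1/2$ with probability at least $0.99$.*

To obtain this form, use the variance bound $nU(S+e_1e_1^\top)$, whose intrinsic dimension is at most $U+1$.

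## B Proof of Proposition 1: path length

The first inequality follows by integrating along each segment. Stability and Cauchy–Schwarz give

$$
\mathrm{len}_t\le\sum_{s<t}\sqrt{B\eta_s}\,|\nabla L_n(W_s)|\le\Big(Bt\sum_{s<t}\eta_s|\nabla L_n(W_s)|^2\Big)^{1/2}\le B\sqrt{tL_n(W_0)} .\qquad\square
$$

## C Proof of Theorem 2: cancellation at every weight vector

Since $\gamma\ge1$, we have $r\le d$. Put

$$
q=d-r,\qquad\delta=(k^{-q-1}\log k)^{1/2}.
$$

In this section $t$ and $s$ are real variables.

### C.1 A random checkerboard

Fix a smooth nonzero $\psi_0:\mathbb R^d\to[0,1]$ supported in $(0,1)^d$. Divide $Q_0=[-\frac12,\frac12]^d$ into $k^d$ cubes with lower corners $x_\iota$, and set

$$
h(x)=\sum_\iota\varepsilon_\iota\,\psi_0(k(x-x_\iota)),\qquad\varepsilon_\iota=\pm1 .
$$

Every choice of signs gives $|h|\le1$, $\mathrm{Lip}(h)\le Ck$ and $\int h^2=\int\psi_0^2$.

For a $q$-dimensional subspace $V$, let $H$ denote any of the functions

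$$
H(x)=\int_V\tilde h(x+y)\,dy\quad(x\in V^\perp),\qquad\tilde h\in\{h,x_1h,\dots,x_dh\}.
$$

When $q=0$ this means $H=\tilde h$. Let $E_a\subset V^\perp$ be the closed $a$-neighborhood of the projection of $Q_0$. Then $H$ vanishes outside $E_0$. Every fiber over $E_{1/4}$ meets $Q$ in $q$-dimensional volume at least $c$.

A *logit curve* is a map from an interval into $V^\perp$ of the form

$$
\Gamma(t)=x_0+\sum_{j=1}^3A_j\,\sigma^{-1}\big(\alpha_j+\beta_jt+\beta_j'e^{\beta_0t}\big),
$$

with all arguments of $\sigma^{-1}$ in $(0,1)$. These curves form a tame family that is closed under affine reparametrization. The next lemma adapts the argument of Kolountzakis (2007) for line segments.

**Lemma C.1.** *The signs can be chosen so that, for all $V$ and $H$, we have $|H|\le C\sqrt k\,\delta$ and*

$$
\Big|\int_IH(\Gamma)\,dt\Big|\le C\delta\sqrt{|I|/\lambda}
$$

*for every logit curve on a bounded interval $I$ with $|\Gamma'|\ge\lambda$.*

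*Proof.* Take independent uniform signs. We treat the curve bound first. By Lemma A.1 we may restrict to an interval on which $|\Gamma|\le\sqrt d$. The bound is invariant under affine reparametrization, so take $I=(0,1)$. Then $\lambda\le C$ by (A.1). For $\lambda\le1/k$ the bound follows from the bound on $|H|$. It remains to treat $O(\log k)$ dyadic values of $\lambda$.

For fixed $V$ and $\Gamma$, the integral has the form $\sum_\iota\varepsilon_\iota c_\iota$ with $\sum|c_\iota|\le C$. By (A.1), the curve spends time at most $C/(k\lambda)$ in the projection of one cube. Thus $|c_\iota|\le Ck^{-q-1}/\lambda$, and $\sum c_\iota^2\le Ck^{-q-1}/\lambda$. By Hoeffding's inequality, the integral exceeds $C'\delta\lambda^{-1/2}$ in modulus with probability at most $2k^{-cC'^2}$.

Represent $V$ by an orthonormal frame. The integral is $Ck$-Lipschitz in this frame and in $\Gamma\in L^1$. By Lemma A.2, the admissible pairs contain a $k^{-d-2}$-net of size $k^C$. Passing to the net costs at most $Ck^{-d-1}\le C\delta\lambda^{-1/2}$. A union bound with $C'$ large proves the curve bound with probability at least $0.9$.

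For $H(x)$ itself, we have $|c_\iota|\le Ck^{-q}$ and $\sum|c_\iota|\le C$. The same argument with a net of points and frames proves the bound on $|H|$ with probability at least $0.9$. $\square$

Fix such signs. A *weight* is a tame function $g$ with $|g|\le1$. A *logit surface* is a map

$$
\Phi(y)=x_0+\sum_{j=1}^3A_j\sigma^{-1}(\ell_j(y))\in V^\perp,
$$

with affine $\ell_j:[0,1]^2\to(0,1)$. Write $N=|D\Phi|+|D^2\Phi|$. We will use the condition

$$
N(y)+N(y')\ge c\,\omega\,|y-y'|\qquad\text{for all }y,y'\in[0,1]^2 .
\tag{C.1}
$$

The following estimates are analogues of van der Corput's lemma.

**Lemma C.2.** *Let $g$ be a weight and $S=\{g\ne0\}$.*

1. *If a logit curve has $|\Gamma'|\ge\lambda$ on $S$, then $|\int H(\Gamma)g|\le C\delta\sqrt{|S|/\lambda}$.*
2. *If $|S|\le2$, $\lambda\le1$ and $|\Gamma'|+|\Gamma''|\ge\lambda$ on $S$, then $|\int H(\Gamma)g|\le C\delta\lambda^{-1/2}\log k$.*
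3. *If a logit surface satisfies (C.1), then $|\int H(\Phi)g|\le C\delta(1+\omega^{-1/2})\log k$.*

*Proof.* (1) Write $g=\int_0^1(\mathbf 1_{\{g>a\}}-\mathbf 1_{\{g<-a\}})\,da$ and apply Lemmas A.1 and C.1.

(2) If $k\lambda\le4$, use the bound on $|H|$. Otherwise let $a\le\lambda/2$. On $S\cap\{|\Gamma'|\le a\}$ we have $|\Gamma''|\ge\lambda/2$. By (A.1) for the curve $\Gamma'$, this set has measure at most $Ca/\lambda$.

By (1), each of the $O(\log k)$ dyadic ranges of $|\Gamma'|$ between $\sqrt{\lambda/k}$ and $\lambda/2$ contributes at most $C\delta\lambda^{-1/2}$. So does the range $|\Gamma'|\ge\lambda/2$. The remaining set has measure at most $C(k\lambda)^{-1/2}$, and there we use the bound on $|H|$.

(3) We may assume $\omega\le1$. If $y_*$ minimizes $N$, then $N(y)\ge c\omega|y-y_*|$. Split the annulus $a\le|y-y_*|<2a$ into three tame sets, on each of which one direction $e\in\{e_1,e_2,(e_1+e_2)/\sqrt2\}$ satisfies

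$$
|\partial_e\Phi|+|\partial_e^2\Phi|\ge c\omega a .
$$

The lines in direction $e$ that meet the annulus have transverse measure at most $4a$. By (2), the annulus contributes at most $Ca\,\delta(\omega a)^{-1/2}\log k$. Sum over dyadic $a\le\sqrt2$. $\square$

Call a logit surface *$\omega$-regular* if it satisfies (C.1) and $|D^3\Phi|\le C\omega$. For such surfaces we can localize the estimate.

**Lemma C.3.** *For an $\omega$-regular surface and any weight,*

$$
\Big|\int H(\Phi)g\Big|\le C\delta(1+\omega^{-1/2})\log k\ \big|\{\Phi\in E_{1/8}\}\big| .
$$

*Proof.* Subdivide dyadically, stopping at a square $S$ of side $b$ once $b\sup_S|D\Phi|\le1/16$. If $\Phi(S)$ misses $E_0$, the square contributes nothing. Otherwise $\Phi(S)\subset E_{1/8}$. It therefore suffices to bound the integral over each stopped square by $C\delta(1+\omega^{-1/2})|S|\log k$.

For $b=1$ this is Lemma C.2(3). For $b<1$, rescale $S$ to the unit square, so that $N$ becomes $\tilde N=b|D\Phi|+b^2|D^2\Phi|$. The parent square did not stop, so Taylor's formula gives $\tilde N+\omega b^3\ge c_0$ throughout $S$.

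If $\omega b^3\le c_0/2$, then $\tilde N\ge c_0/2$. Otherwise (C.1) holds after rescaling with parameter $\omega b^3\ge c_0/2$. In both cases Lemma C.2(3) applies with a constant parameter. $\square$

### C.2 Level surfaces of three neurons

Let $v_1,v_2,v_3>0$, and let $A_1,A_2,A_3\in V^\perp$ be nonzero. For $0<s_j<v_j$ put

$$
U_j=\log\frac{s_j}{v_j-s_j},\qquad p_j=\frac1{U_j'}=s_j\Big(1-\frac{s_j}{v_j}\Big),\qquad\mu_j=\min\{s_j,v_j-s_j\}.
$$

Direct differentiation gives

$$
\mu_j/2\le p_j\le\mu_j,\qquad|U_j^{(i)}|\le C\mu_j^{-i}\ \ (1\le i\le3),\qquad U_j'''\ge2\mu_j^{-3}.
\tag{C.2}
$$

On the polygon $\mathcal P=\{0<s_j<v_j,\ s_1+s_2+s_3=\zeta\}$, with area measure, define

$$
\Phi=x_0+\sum_{j=1}^3A_jU_j,\qquad G=\frac{\varrho_0+\varrho_1(p_1+p_2+p_3)}{p_1p_2p_3},\qquad\varrho_0>0,\ \varrho_1\ge0 .
$$

**Lemma C.4.** *Uniformly in all these parameters, every weight satisfies*

$$
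\Big|\int_{\mathcal P}H(\Phi)\,g\,G\Big|\le C\delta\log k\int_{\mathcal P}\mathbf 1_{\{\Phi\in E_{1/4}\}}\,G .
$$

*Proof.* **Step 1: columns.** Split $\mathcal P$ according to which of the six numbers $s_j$, $v_j-s_j$ is smallest. We may permute the indices and reflect all coordinates by $s_j\mapsto v_j-s_j$. So assume that $g$ vanishes outside

$$
\mathcal R=\{s_3\le\min(\mu_1,\mu_2,v_3/2)\}.
$$

Use the coordinates

$$
s_3=s,\qquad s_1=\frac{\zeta-s}2-\tau,\qquad s_2=\frac{\zeta-s}2+\tau .
$$

If $(\tau,s)\in\mathcal R$ and $0\le s'\le s$, then

$$
|\mu_j(\tau,s')-\mu_j(\tau,s)|\le s/2\le\mu_j(\tau,s)/2\qquad(j=1,2).
\tag{C.3}
$$

In words, the third neuron can be driven to saturation while the other two share the compensation and move a bounded amount. This is the step that fails for two neurons.

Let $J$ be the interval of $\tau$ on which $\min(\mu_1,\mu_2)(\tau,0)>0$. On $J$ this minimum equals $\mathrm{dist}(\tau,\partial J)$. Partition $J$ into intervals $I$ such that

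$$
c\,\mathrm{dist}(\tau,\partial J)\le|I|\le\mathrm{dist}(\tau,\partial J)/10\qquad(\tau\in I).
$$

For each $I$ that meets the projection of $\mathcal R$, let $S_I=\sup\{s:(\tau,s)\in\mathcal R,\ \tau\in I\}$. The *columns* $I\times(0,S_I)$ are disjoint and cover $\mathcal R$ up to a null set.

By (C.3) and the upper bound on $|I|$, each column lies in $\mathcal P$, and there are constants $\bar\mu_1,\bar\mu_2$ such that on the column

$$
\mu_j\asymp\bar\mu_j\ \ (j=1,2),\qquad\min(\bar\mu_1,\bar\mu_2)\asymp|I|,\qquad\mu_3=s\le C|I| .
$$

In particular $G\asymp G_I/s$ for a constant $G_I$. We absorb the bounded ratio into the weight. It now suffices to prove on each column that

$$
\Big|\iint H(\Phi)g\,\frac{d\tau\,ds}s\Big|\le C\delta\log k\cdot\mathcal M,\qquad\mathcal M=\iint\mathbf 1_{\{\Phi\in E_{1/4}\}}\frac{d\tau\,ds}s .
\tag{C.4}
$$

Put $\alpha=|A_3|$ and $\beta=|A_1|/\bar\mu_1+|A_2|/\bar\mu_2$. We have

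$$
\begin{aligned}
\Phi_\tau&=A_2U_2'-A_1U_1', &\Phi_s&=A_3U_3'-\tfrac12(A_1U_1'+A_2U_2'),\\
\Phi_{\tau\tau}&=A_1U_1''+A_2U_2'', &\Phi_{\tau s}&=\tfrac12(A_1U_1''-A_2U_2''),\\
\Phi_{ss}&=A_3U_3''+\tfrac14\Phi_{\tau\tau}.
\end{aligned}
\tag{C.5}
$$

Divide the column into layers $I\times[\ell,2\ell]$, with $\ell=2^{-i}S_I$ and $i\ge1$. The *bottom* is the union of the layers with $\beta\ell\le c_0\alpha$, for a small constant $c_0$.

**Step 2: the bottom.** Here $|s\Phi_s|\asymp\alpha$. For fixed $\tau$, the logit curve $t\mapsto\Phi(\tau,e^t)$ has speed $\asymp\alpha$ on a half-line. By (A.1), it spends time at most $C/\alpha$ in the ball of radius $\sqrt d$. By Lemma C.2(1), its integral is at most $C\delta/\alpha$.

If that integral is nonzero, the curve visits $E_0$. As $t$ decreases, it then stays in $E_{1/4}$ for time at least $c/\alpha$. So the bottom contributes at most $C\delta\mathcal M$.

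**Step 3: the other layers.** On these layers put $\omega=\beta\ell>c_0\alpha$. By (C.2), all derivatives of $\Phi$ of order $1\le i\le3$ are bounded by $C\omega\ell^{-i}$. We claim that the layer splits into rectangles $I'\times[\ell,2\ell]$ on which $\Phi$, rescaled to the unit square, is $\omega$-regular.

By (C.5), $|\Phi_\tau|+|\Phi_s|\ge c\beta-C\alpha/\ell$. If $\omega\ge C_0\alpha$ with $C_0$ large, take $|I'|\asymp\ell$. Then $N\ge c\omega$ after rescaling, and the claim holds.

Suppose now that $\omega\asymp\alpha$. Set

$$
e=\frac{p_1p_2}{\bar\mu_1\bar\mu_2},\qquad P=e\,\Phi_\tau=\frac{A_2p_1-A_1p_2}{\bar\mu_1\bar\mu_2},\qquad\mathcal D(I')=|I'|\sup_{I'\times[\ell,2\ell]}|P| .
$$

Then $P$ is a vector-valued polynomial of degree at most two, with $P_{ss}=P_{\tau\tau}/4$. Also $e\asymp1$, and the derivatives of $e^{\pm1}$ of order $i\le2$ are at most $C|I|^{-i}$.

We first show that $\mathcal D(I)\ge c\omega$. All norms on quadratic polynomials on the unit square are equivalent, so on the layer

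$$
|\Phi_{\tau\tau}|+|\Phi_{\tau s}|\le\frac{C\mathcal D(I)}{|I|\ell}.
$$

By (C.5), the same bound holds for $|A_jU_j''|$ with $j=1,2$. Choose $j$ with $\bar\mu_j\asymp|I|$. By (C.2), $U_j''$ varies by at least $c|I|^{-2}$ across $I$. Hence $|A_j|/\bar\mu_j\le C\mathcal D(I)/\ell$. It follows that

$$
\beta\le C\big(|\Phi_\tau|+|A_j|/\bar\mu_j\big)\le C\mathcal D(I)/\ell ,
$$

as required.

Now bisect $I$ repeatedly, stopping at $I'$ once $\mathcal D(I')\le\omega$. The process ends because $\mathcal D(I')\le C\beta|I'|$. One bisection decreases $\mathcal D$ by at most a constant factor, again by equivalence of norms. So every stopped interval has $\mathcal D(I')\asymp\omega$, and therefore $|I'|\ge c\ell$.

Rescale $I'\times[\ell,2\ell]$ to the unit square, with coordinates $(y_1,y_2)$, and put $\tilde P=|I'|P$. Then

$$
\partial_1\Phi=\tilde P/e,\qquad\sup|\tilde P|\asymp\omega,\qquad|\partial_2^2\tilde P|\le C|\partial_1^2\tilde P| .
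\tag{C.6}
$$

Together with the bound on pure $s$-derivatives, this shows that all derivatives of $\Phi$ of orders one to three are at most $C\omega$.

It remains to verify (C.1). Let $\mathcal N=N(y)+N(y')$. The last identity in (C.5) gives $\ell^2|A_3U_3''|\le CN$. Since $U_3'''\ge c\ell^{-3}$ and $\alpha\asymp\omega$, we obtain

$$
\omega|y_2-y_2'|\le C\mathcal N .
$$

The point $y''=(y_1',y_2)$ therefore satisfies $N(y'')\le C\mathcal N$. So $\tilde P$ and its gradient are at most $C\mathcal N$ at both $y$ and $y''$. Subtracting the two gradients gives

$$
|y_1-y_1'|\big(|\partial_1^2\tilde P|+|\partial_1\partial_2\tilde P|\big)\le C\mathcal N .
$$

By (C.6), every Taylor coefficient of $|y_1-y_1'|\tilde P$ at $y$ is at most $C\mathcal N$. Hence $\omega|y_1-y_1'|\le C\mathcal N$, which proves the claim.

**Step 4: summation.** By Lemma C.3, the layers of Step 3 contribute at most

$$
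C\delta\log k\iint_{\beta s\ge c_0\alpha}\big(1+(\beta s)^{-1/2}\big)\mathbf 1_{\{\Phi\in E_{1/8}\}}\frac{d\tau\,ds}s .
$$

Fix a small constant $c_1$. The part of this integral with $\beta s\ge c_1$ is at most $C\mathcal M$.

For the rest, fix $\tau$ and suppose that $\Phi(\tau,s)\in E_{1/8}$ for some $s$ with $c_0\alpha\le\beta s<c_1$. Then $\alpha\le C$, and the remaining integral in $s$ is at most $C\alpha^{-1/2}\le C/\alpha$. On the other hand, (C.5) gives

$$
|\Phi(\tau,s')-\Phi(\tau,s)|\le2\alpha\log(s/s')+Cc_1\qquad(0<s'<s).
$$

For small $c_1$, this vertical line therefore contributes at least $c/\alpha$ to the inner integral in $\mathcal M$. Integrating over $\tau$ proves (C.4). $\square$

### C.3 From one block to the network

Write $u_j=\langle w_j,x\rangle+b_j$ and $z=b_0+\sum_jv_j\sigma(u_j)$. Put

$$
G_\theta=\sum_{j=0}^r|\partial_{b_j}\phi_\theta|=\sigma'(z)\Big(1+\sum_{j=1}^r|v_j|\sigma'(u_j)\Big).
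$$

We claim that, for every $\theta$,

$$
\Big|\int_Qh\phi_\theta\Big|\le C\kappa\int_Q\phi_\theta,\qquad\Big|\int_Qh\nabla_\theta\phi_\theta\Big|\le C\kappa\int_QG_\theta .
\tag{C.7}
$$

By continuity we may assume that the $w_j$ are linearly independent and all $v_j\ne0$. Let $V$ be the orthogonal complement of the $w_j$. Each coordinate of $\nabla_\theta\phi_\theta$ has the form $gG_\theta$ or $x_igG_\theta$, where $g$ is a weight that is constant along $V$. After integration along $V$, the left sides of (C.7) involve integrals of $H\phi_\theta$ and $HgG_\theta$ over $V^\perp$.

If $r\le2$, the bound $|H|\le C\sqrt k\,\delta\le C\kappa$ proves (C.7).

If $r\ge3$, use the coordinates $s_j=|v_j|\sigma(\mathrm{sign}(v_j)u_j)$ on $V^\perp$. In the notation of Section C.2, with $|v_j|$ in place of $v_j$,

$$
x=x_0+\sum_{j=1}^rA_jU_j,\qquad dx=\mathrm{const}\cdot\prod_{j=1}^r\frac{ds_j}{p_j},\qquad z=\mathrm{const}+\sum_{j=1}^rs_j,\qquad p_j=|v_j|\sigma'(u_j).
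$$

Fix $s_4,\dots,s_r$ and $s_1+s_2+s_3$, which fixes $z$. Apply Lemma C.4 with $(\varrho_0,\varrho_1)=(1,0)$ for $\phi_\theta$, and with $(1+\sum_{j>3}p_j,\,1)$ for $G_\theta$. Then integrate over the fixed variables. Since $\delta\log k=\kappa$, and the fibers over $E_{1/4}$ have volume at least $c$ in $Q$, we obtain (C.7).

Finally, each $\partial_{b_j}\phi_\theta$ has constant sign in $x$. Hence $\int_QG_\theta\le C|\int_Q\nabla_\theta\phi_\theta|$. Squaring (C.7) and summing over the blocks gives

$$
\Big|\nabla_W\int_Qhf_W\Big|\le C\kappa\Big|\nabla_W\int_Qf_W\Big|\le C\kappa B_\nu\Lambda(W)^{1/2}.\qquad\square
$$

## D Proof of Theorem 3: tangent kernels from plane transforms

Here $\|\cdot\|$ is the Lebesgue $L^2$ norm, and functions in $L^2(Q)$ are extended by zero.

### D.1 The limiting operators

Let $\Pi$ be a uniformly random $\rho\times d$ matrix with orthonormal rows. Let $\Pi_\#u$ be the marginal of $u$ under $\Pi$, so that $\|\Pi_\#u\|\le C\|u\|$. Let $\psi$ be a probability measure on the unit ball of $\mathbb R^\rho$, and let $\psi_k$ be its image under $y\mapsto y/k$. The projection-slice formula (Natterer, 1986) and polar coordinates give

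$$
\mathcal E_0(u):=\mathbb E_\Pi\|\psi_k*\Pi_\#u\|^2=c\int|\hat u(\xi)|^2\,|\xi|^{-\gamma}\chi(|\xi|/k)\,d\xi ,
$$

where $\chi(s)$ is the mean of $|\hat\psi|^2$ on the sphere of radius $s$. Note that $\chi\ge0$, $\chi(0)=1$ and $|\chi'|\le2$. For $\vartheta\in\{0,1\}$, let $\mathcal K$ be the operator on $L^2(Q)$ with quadratic form

$$
\mathcal E(u)=\mathcal E_0(u)+\vartheta\sum_{i=1}^d\mathcal E_0(x_iu).
$$

Its norm is at most $C$.

**Lemma D.1.** *Let $\gamma\ge1$, $\lambda=k^{-\gamma}$, $f\in\mathcal F$ and $u=(\mathcal K+\lambda)^{-1}f$. Then $\lambda\|u\|\le C\epsilon_k$.*

*Proof.* Let $\mathcal B(v)=\mathcal E(v)+\lambda\|v\|^2$. Since $\chi\ge1/2$ on $[0,1/4]$,

$$
\mathcal B(v)\ge c\int|\hat v|^2\min(|\xi|,k)^{-\gamma}\,d\xi .
\tag{D.1}
$$

Extend $f$ to $\bar f$ with $\|\bar f\|_{H^1(\mathbb R^d)}\le C$. Since $\mathcal B(u)=\langle\bar f,u\rangle$, Cauchy–Schwarz and (D.1) give $\mathcal B(u)\le Ck^{(\gamma-2)_+}$. For $\gamma\ge2$ this yields $\lambda^2\|u\|^2\le Ck^{-2}$.

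For $\gamma=1$ we use variational difference quotients, following Savaré (1998). For $0<\delta\le1/2$ and $p\in Q$, push $u\,dx$ forward by $x\mapsto(1-\delta)x+\delta p$, and call the resulting density $u_p$. It is supported in $Q$, and

$$
\hat u_p(\xi)=e^{-i\delta\langle p,\xi\rangle}\hat u((1-\delta)\xi).
$$

The bound $|\chi(s/(1-\delta))-\chi(s)|\le4\delta s$ gives

$$
\mathcal E_0(u_p)\le(1+C\delta)\mathcal E_0(u)+C\delta\lambda\|u\|^2 ,
$$

and the same holds with any element of $L^2(Q)$ in place of $u$. The function $x_iu_p$ is the pushforward of $(1-\delta)x_iu+\delta p_iu$. By convexity of $\mathcal E_0$, it follows that $\mathcal B(u_p)\le(1+C\delta)\mathcal B(u)$.

Since $f$ is Lipschitz, $|\langle f,u_p-u\rangle|\le C\delta\|u\|$. Using the equation for $u$ and $\mathcal B(u)\le C$, we obtain

$$
\mathcal B(u_p-u)=\mathcal B(u_p)-\mathcal B(u)-2\langle f,u_p-u\rangle\le C\delta(1+\|u\|).
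$$

By the triangle inequality, the same bound holds for $\mathcal B(u_p-u_0)$. For $|\xi|\ge1/\delta$, the mean of $|e^{-i\delta\langle p,\xi\rangle}-1|^2$ over $p\in Q$ is at least $c$. Averaging over $p$ and using (D.1) gives

$$
\int_{|\xi|\ge1/\delta}|\hat u|^2\min(|\xi|,k)^{-1}\,d\xi\le C\delta(1+\|u\|).
$$

So each dyadic shell between $2$ and $k$, and also the region $|\xi|\ge k$, carries squared norm at most $C(1+\|u\|)$. The region $|\xi|\le2$ carries at most $C\mathcal B(u)$. Therefore $\|u\|^2\le C(1+\|u\|)\log k$, and $\|u\|\le C\log k$. $\square$

Define $Tg=c_*\mathcal K(f_\nu g)$, with a small constant $c_*$ such that $\|T\|\le1/8$. For $\gamma\ge1$ we have

$$
f=T\big(u/(c_*f_\nu)\big)+\lambda u,\qquad\|(I-T)^tT\|\le1/t .
$$

With $t=k^\gamma$, Lemma D.1 gives $\|(I-T)^tf\|_\nu\le C\epsilon_k$. For $\gamma=0$ and $\psi$ the point mass at zero, $T$ is multiplication by a function with values in $[c,1/8]$. Then $t=\lceil C\log k\rceil$ suffices.

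If operators of norm at most $1/4$ converge strongly, their $t$-step residuals converge uniformly on the compact set $\mathcal F$. It thus remains to approximate suitable operators by tangent kernels.

### D.2 Realization by blocks

A block with $a=0$ contributes only $\phi_\theta(x)\phi_\theta(x')$ to (3). Let $\Delta=\{\ell_1>0,\dots,\ell_{\rho+1}>0\}$ be a simplex in $\mathbb R^\rho$, with affine $\ell_j$. As $M\to\infty$,

$$
\sigma\Big(M\Big[\sum_{j=1}^{\rho+1}\sigma(M\ell_j)-\rho-\tfrac12\Big]\Big)\longrightarrow\mathbf 1_\Delta ,
\tag{D.2}
$$

locally uniformly away from $\partial\Delta$. Put $R=\sqrt d+1$.

**Case $r\ge d+1$.** We imitate the classical partitioning estimate. Partition $Q$ into $d!\,k^d$ congruent simplices of diameter $C/k$. The kernel $c_*\sum_\Delta|\Delta|^{-1}\mathbf 1_\Delta(x)\mathbf 1_\Delta(x')$ has eigenvalues in $[c,1/8]$ on the piecewise constant functions, and vanishes on their orthogonal complement. Its residual is at most $C/k+(1-c)^t$. Now use (D.2), with $v_j=0$ for unused neurons. The kernels converge in Hilbert–Schmidt norm, and their diagonals are eventually at most $Ck^d$.

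**Case $3\le r\le d$.** Here $\rho=r-1$. Take $\vartheta=0$, and let $\psi$ be uniform on a fixed simplex. Then $\psi_k$ is uniform on a simplex $\Delta$ of volume $ck^{-\rho}$, and $\mathcal K$ has kernel

$$
|\Delta|^{-2}\,\mathbb E_\Pi\int_{|y|\le R}\mathbf 1_\Delta(\Pi x-y)\mathbf 1_\Delta(\Pi x'-y)\,dy .
$$

Its diagonal is $|\Delta|^{-1}\le Ck^\rho$. Replacing $\mathbf 1_\Delta$ by (D.2) approximates this kernel uniformly. A block composed with $x\mapsto\Pi x-y$ is again a block. By the law of large numbers in $C(Q\times Q)$, a finite average over $(\Pi,y)$ gives the required tangent kernel.

**Case $r\le\min(2,d)$.** Here $\rho=r$. Take $\vartheta=1$, and let $\psi$ be the point mass at zero. We construct blocks $\phi$ on $\mathbb R^r$ and numbers $Z_0$ such that, on $[-2R,2R]^r$,

$$
Z_0\,\partial_{b_j}\phi\ \ (1\le j\le r)\ \text{ are nonnegative approximate identities},\qquad\|Z_0\,\partial_{b_0}\phi\|_{L^1}\to0 .
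\tag{D.3}
$$

For $r=1$, take $\phi(y)=\sigma(M(\sigma(y)-\frac12))$ and $Z_0=1$, and let $M\to\infty$. Then $\partial_{b_1}\phi=\phi'$, and (D.3) follows.

For $r=2$, take $\phi=\sigma\big(v(S-e^{-\sqrt M})\big)$, where

$$
S(y)=\sigma(y_2+My_1)+\sigma(y_2-My_1)-1=\frac{\sinh y_2}{\cosh y_2+\cosh My_1}.
$$

The functions $\partial_{b_1}\phi$ and $\partial_{b_2}\phi$ are nonnegative mirror images of each other, and their sum is $\partial_{y_2}\phi$. As $v\to\infty$, we have $\partial_{b_0}\phi\to0$ in $L^1$ on bounded sets. Also, for each fixed $b>0$,

$$
\int_{[-b,b]^2}\partial_{y_2}\phi\ \longrightarrow\ \big|\{|y_1|\le b:\ S(y_1,b)>e^{-\sqrt M}\}\big| .
$$

As $M\to\infty$, the right side is $(2+o(1))M^{-1/2}$. Its leading term does not depend on $b$, so the mass concentrates at the origin. Thus (D.3) holds with $Z_0=\sqrt M$, provided $v=v(M)$ grows fast enough.

Compose these blocks with $x\mapsto\Pi x-y$, and give them an output weight $a$ with $Z_0/a\to0$. Average their kernels over $\Pi$, integrate over $|y|\le R$, and multiply by $c_*Z_0^2/(ra^2)$.

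By Young's inequality and $|\partial_{v_j}\phi|\le\partial_{b_0}\phi$, the contributions of $a$, $b_0$ and the $v_j$ tend to zero in operator norm. The gradient in $(w_j,b_j)$ is $a\,(x,1)\,\partial_{b_j}\phi(\Pi x-y)$. Convolutions with approximate identities, and their adjoints, are uniformly bounded and converge strongly to the identity. Hence the operators converge strongly to $T$, with norms at most $1/8$ if $c_*$ is small. A finite average completes the proof as before. $\square$

## E Proof of Theorem 4: finite samples and finite width

We combine the usual analysis of early stopping (Yao et al., 2007) with the doubling construction of Chizat et al. (2019).

Write $K(x,x')=\langle F(x),F(x')\rangle$ with $F$ finite-dimensional. Let $\Sigma=\mathbb EF(X)F(X)^\top$, let $\hat\Sigma$ be its empirical version, and let $\mathbb E_n$ denote the sample mean. Starting from zero, define

$$
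\hat\beta_{s+1}=\hat\beta_s+\mathbb E_n[(Y-\langle F,\hat\beta_s\rangle)F],\qquad\beta_{s+1}=\beta_s+\mathbb E[(Y-\langle F,\beta_s\rangle)F].
$$

Then $f^*-\langle F,\beta_s\rangle=(I-T)^sf^*$, and

$$
\hat\beta_t-\beta_t=\sum_{s<t}(I-\hat\Sigma)^{t-1-s}\zeta_s,\qquad\zeta_s=(\mathbb E_n-\mathbb E)[(Y-\langle F,\beta_s\rangle)F].
$$

Since $\beta_s$ is deterministic, $\mathbb E|\zeta_s|^2\le D(1+C_\xi^2)/n$.

Apply Lemma A.3 to $(\Sigma+I/t)^{-1/2}F(X_i)$, with $U=Dt$. With probability at least $0.99$,

$$
\Sigma\preceq2\hat\Sigma+I/t,\qquad\|\hat\Sigma\|\le7/8 .
$$

On this event, $\|\Sigma^{1/2}(I-\hat\Sigma)^j\|\le C(j+1)^{-1/2}$ for $j<t$. Apply Markov's inequality to $\sum_{s<t}(t-s)^{-1/2}|\zeta_s|$ and to $\mathbb E_nY^2$. With total probability at least $0.9$, we then also have

$$
\|\langle F,\hat\beta_t-\beta_t\rangle\|_\nu\le C\sqrt{Dt/n},\qquad\mathbb E_nY^2\le C .
$$

To form $W_0$, take $N$ copies of each of the blocks $(a_l,\theta_l)$ and $(-a_l,\theta_l)$. Then $m=2Nm_0$ and $f_{W_0}=0$, and

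$$
\langle\nabla_Wf_{W_0}(x),\nabla_Wf_{W_0}(x')\rangle=K(x,x')/Z .
$$

Take $\eta=Z/2$. In the rest of the proof, $O(\cdot)$ may depend on $t$, $Z$ and the blocks. It does not depend on $N$, on $n$, or on the sample in the above event.

While the blocks and the loss remain bounded, each block moves by $O(m^{-1/2})$ per step, so $W$ moves by $O(1)$. The Hessian of $W\mapsto f_W(x)$ is block diagonal, with norm $O(m^{-1/2})$. By Taylor's formula and induction on $s\le t$, uniformly on $Q$ and along the path,

$$
\nabla_Wf_W=\nabla_Wf_{W_0}+O(m^{-1/2}),\qquad f_{W_s}=\langle F,\hat\beta_s\rangle+O(m^{-1/2}).
$$

This gives the error bound for large $N$. Along the same path,

$$
\eta\Lambda(W)\le\tfrac18+O(m^{-1/2}),\qquad\eta\|\nabla^2L_n(W)\|\le\tfrac78+O(m^{-1/2}).
$$

For large $N$ both right sides are at most $1$. The descent lemma then shows that the run is $2$-stable. $\square$
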